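# The parameterized complexity of the relative robust shortest path problem with interval data in planar acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relative robust shortest path problem with interval data is NP-hard in planar acyclic digraphs. We ask whether these two restrictions help when the interval bounds are integers and the admitted robust deviation $D$ is small. Together they do: an instance $I$ on a planar acyclic digraph can be solved in time $f(D)|I|^{O(1)}$, where $f$ is computable but grows very fast. Either restriction alone leaves the problem W[1]-hard with respect to $D$, even for maximum node degree three.

*Keywords:* Robust optimization; Shortest path problem; Interval data; Planar graphs; Parameterized complexity

## 1. Introduction

This paper concerns shortest paths in a digraph whose arc lengths are only known to lie in intervals with integer bounds. A path is judged by its *robust deviation*, the largest amount by which it can exceed a shortest path. This is the minmax regret criterion of [9]. The decision version of the problem asks for a path whose robust deviation is at most $D$.

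Zieliński [12] proved that the problem is NP-complete, and remains so in planar acyclic graphs of degree three. In his reduction $D$ grows with the numbers of a partition instance. The reduction therefore says nothing about instances in which some path is nearly shortest under all realizations. We ask whether planarity and acyclicity are of any use in such instances.

The following results are known. Averbakh and Lebedev [1] proved strong NP-hardness in layered graphs. Kasperski and Zieliński gave a 2-approximation algorithm [7] and a pseudopolynomial algorithm for series-parallel graphs [8]. The closest work is that of Escoffier et al. [4]. They obtained a pseudopolynomial algorithm for graphs of bounded treewidth and bounded degree. They also showed that the problem is polynomial for each fixed $D$, with an exponent that grows with $D$. To our knowledge, it has not been determined whether this growth is necessary.

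We show that the answer depends on the restrictions considered in [12].

| | acyclic | cycles allowed |
|---|---|---|
| **planar** | fixed-parameter tractable in $D$ (Theorem 1) | W[1]-hard (Theorem 3) |
| **arbitrary** | W[1]-hard (Theorem 2) | W[1]-hard |

The algorithm needs no bound on the degree or the treewidth, and the origin and destination may lie on different faces. Its dependence on $D$ comes from Ramsey's theorem, so it is of theoretical interest only. Both hardness results hold for maximum degree three.

Three ideas are borrowed. Lemma 1(b) is the midpoint argument of [7]. The search tree in Lemma 3 imitates the enumeration of important separators [10]. The reductions use arcs with large upper bounds to exclude unwanted paths, as in [12]. For parameterized complexity and the Exponential Time Hypothesis (ETH) we refer to [2].

## 2. Problem definition

Let $G=(V,A)$ be a digraph with origin $o$ and destination $d$. Each arc $e$ has an interval $[l(e),u(e)]$ with nonnegative integer bounds. A *scenario* chooses a length in each interval. Put $w=u-l$ and $\mu=u+l$. An arc is *uncertain* if $w(e)>0$.

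Paths are identified with their arc sets, and functions on arcs are extended to sets by summation. We write $P[x,y]$ for a subpath and $PQ$ for a concatenation. For $T\subseteq A$, let $\delta_T(y)$ be the distance from $o$ to $y$ when the arcs of $T$ are at their upper bounds and all other arcs are at their lower bounds.

**Definition 1.** The robust deviation $R(P)$ of an $x$–$y$ path $P$ is the maximum, over all scenarios, of the length of $P$ minus the distance from $x$ to $y$.

**Statement 1** (Karaşan et al. [6]). The maximum is attained when the arcs of $P$ are at their upper bounds and the other arcs are at their lower bounds.

Thus $R(P)=\max_Q\,(u(P\setminus Q)-l(Q\setminus P))$, where $Q$ ranges over the $x$–$y$ paths. For an $o$–$y$ path, $R(P)=u(P)-\delta_P(y)$. As in [12], we call the following problem Decision-RRSPP.

INPUT: A digraph $G$ with intervals as above, nodes $o,d$, and an integer $D\ge0$.

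QUESTION: Does some $o$–$d$ path $P$ satisfy $R(P)\le D$?

The size of the input is denoted by $|I|$. *FPT time* means a computable function of the parameters times a fixed polynomial in $|I|$.

In the rest of this section $G$ is acyclic. The *excess* $\operatorname{ex}(P)$ is $\mu(P)$ minus the least value of $\mu$ on a path with the same ends.

**Lemma 1.** *Let $P$ and $Q$ be paths with the same ends.*

(a) *$w(P\triangle Q)\le R(P)+R(Q)$, $\;u(P)-u(Q)\le R(P)$, and $\operatorname{ex}(P)\le 2R(P)$.*

(b) *$R(Q)\le 2R(P)+\operatorname{ex}(Q)$.*

(c) *If $P=P_1P_2$, then $R(P)\ge R(P_1)+R(P_2)$. Hence $P$ has at most $R(P)$ pairwise arc-disjoint subpaths of positive deviation.*

**Proof.** Put $\Delta=u(P\setminus Q)-l(Q\setminus P)\le R(P)$. Adding the symmetric inequality gives the first part of (a). The other parts follow from $u(P)-u(Q)\le\Delta$ and $\mu(P)-\mu(Q)\le2\Delta$.

Passing from the worst scenario of $P$ to that of $Q$ lowers distances by at most $w(P\setminus Q)$. So
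$$R(Q)\le R(P)+u(Q)-u(P)+w(P\setminus Q)=R(P)+\mu(Q)-\mu(P)+\Delta ,$$
which gives (b). For (c), concatenate maximizing paths for $P_1$ and $P_2$. □

A path $P'$ *improves* a path $P$ with the same ends if it is at most as long in every scenario, that is, if $u(P'\setminus P)\le l(P\setminus P')$. Then $R(P')\le R(P)$. Moreover $u(P)-u(P')\ge w(P\setminus P')$, so for paths starting at $o$,
$$u(P')-\delta_{P'\cup T}(y)\le u(P)-\delta_{P\cup T}(y)\qquad\text{for all }T\subseteq A,\ y\in V. \tag{1}$$

Number the arcs, and let $\operatorname{code}(P)$ be the sum of $2^i$ over the numbers $i$ of the arcs of $P$.

**Definition 2.** Given $P$, put its arcs at their lower bounds and all other arcs at their upper bounds. Let $\hat P$ be the path with the same ends that lexicographically minimizes the triple (length in this scenario, $\mu$, code). The path $P$ is *efficient* if $\hat P=P$.

A *lens* of two paths with the same ends is a pair of distinct subpaths, one from each path, joining two consecutive common nodes.

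**Lemma 2.**

(a) *Let $S$ be a subpath of an efficient path, and let $S'\ne S$ be a path with the same ends. Then either $R(S')\ge1$, or $w(S\triangle S')=0$, $\mu(S)=\mu(S')$ and $\operatorname{code}(S)<\operatorname{code}(S')$.*

(b) *Two efficient paths with the same ends and deviations at most $D$ have at most $2D$ lenses.*

(c) *If $R(P)\le D$, an efficient path improving $P$ can be found in time polynomial in $D$ and $|I|$.*

**Proof.** (a) Compare the efficient path with the result of replacing $S$ by $S'$. This gives $l(S\setminus S')\le u(S'\setminus S)$. If the inequality is strict, then $R(S')\ge1$. Otherwise $\mu(S)\le\mu(S')$ by Definition 2, while
$$\mu(S\setminus S')\ge2l(S\setminus S')=2u(S'\setminus S)\ge\mu(S'\setminus S).$$
Equality therefore holds throughout, and the second alternative follows.

(b) By (a), one side of each lens has positive deviation. Now apply Lemma 1(c).

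(c) The path $\hat P$ improves $P$, and $\mu(\hat P)\le\mu(P)$. In the case of equality $w(P\triangle\hat P)=0$, so both paths define the same scenario and $\hat P$ is efficient. Since $\operatorname{ex}(P)\le2D$, it suffices to iterate $P\mapsto\hat P$ at most $2D+1$ times. □

## 3. The complexity of Decision-RRSPP in planar acyclic graphs

**Theorem 1.** *Decision-RRSPP in planar acyclic digraphs can be solved in time $f(D)|I|^{O(1)}$ for a computable function $f$. If the answer is positive, the algorithm returns a path.*

The algorithm stores a list of initial paths at each node. We first enclose all useful continuations between two paths of small deviation. We then show that only a bounded number of initial paths need to be stored.

### 3.1. Envelopes and domination

Delete all nodes that lie on no $o$–$d$ path. Number the remaining nodes in topological order, and call the number of a node its *height*.

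The graph can be drawn without crossings on the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$, with every node at its height and every arc strictly ascending (cf. [5]). Indeed, for each $i$, the nodes of height at most $i$ induce a connected subgraph, and so do the remaining nodes. The arcs between these two sets thus form a cycle of the dual graph. This gives a closed curve crossing each of them once. The curves can be taken disjoint, and consecutive curves bound an annulus containing one node. Straightening the annuli one by one yields the drawing in polynomial time, with each arc winding a bounded number of times per annulus.

Unroll the cylinder onto the plane. A *lift* of a path is then a continuous real function of the height, and two lifts of the same path differ by an integer. We say that smaller values lie to the *left*. The lifted paths through a given point form a graph of polynomial size.

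Lifted paths can meet and separate only at nodes. Hence the pointwise minimum $P\wedge Q$ and maximum $P\vee Q$ of lifted $x$–$y$ paths are lifted $x$–$y$ paths, and
$$\mu(P\wedge Q)+\mu(P\vee Q)=\mu(P)+\mu(Q). \tag{2}$$
Deviation, excess and efficiency always refer to $G$ itself.

**Lemma 3.** *There is a computable function $g$ with the following property. Let $\Gamma$ be a subgraph of the unrolled drawing. Let $\mathcal L$ consist of the lifted $x$–$y$ paths in $\Gamma$ that start at a given lift of $x$, or of those that end at a given lift of $y$. Let $\mathcal F$ be the set of efficient members of $\mathcal L$ with deviation at most $D$.*

*In FPT time one can either conclude that $\mathcal F=\emptyset$, or find paths $E^-\le E^+$ in $\mathcal L$, of deviation and excess at most $g(D)$, such that $E^-\le P\le E^+$ for all $P\in\mathcal F$.*

**Proof.** We construct $E^-$, the construction of $E^+$ being symmetric.

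We grow a tree of paths, retaining only paths $B$ with $\operatorname{ex}(B)\le2D$ and $R(B)\le4D$. If $\mathcal F\neq\emptyset$, the first condition implies the second by Lemma 1(b). The root $B_0$ is the leftmost $\mu$-shortest member of $\mathcal L$, which is well defined by (2). If $\mathcal L$ is empty or $B_0$ is not retained, then $\mathcal F=\emptyset$.

Let $B$ be retained. By Lemma 1(c), the greedy algorithm for piercing intervals finds at most $4D$ arcs of $B$ that meet every subpath of $B$ of positive deviation. For each such lifted arc $e$, consider the members of $\mathcal L$ that are $\le B$ and avoid $e$. If there are any, the leftmost $\mu$-shortest one becomes a child of $B$.

By construction, every path $B$ of the tree satisfies
$$\mu(Q)>\mu(B)\quad\text{whenever }Q\in\mathcal L,\ Q\le B,\ Q\ne B. \tag{3}$$
So the depth is at most $2D$, and there are at most $(4D+1)^{2D}$ retained paths. Let $E^-$ be their pointwise minimum. By (2), its excess is at most the sum of their excesses. Lemma 1(b), applied with $B_0$, then bounds its deviation.

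Let $P\in\mathcal F$. We descend the tree, maintaining $\mu(P\wedge B)\le\mu(P)$. This holds for $B_0$ by (2).

Suppose that $B\le P$ fails, and take a maximal height interval on which $P<B$. Let $S$ and $S'$ be the corresponding subpaths of $P$ and $B$. They have the same ends in $G$, and $\mu(S)>\mu(S')$ by (3). By Lemma 2(a), $R(S')\ge1$, so $S'$ contains one of the chosen arcs $e$.

The path $M=P\wedge B$ is $\le B$ and avoids $e$. Hence the child $B'$ for $e$ exists, and it is retained because $\mu(B')\le\mu(M)\le\mu(P)$. The path $M\vee B'$ is also $\le B$ and avoids $e$, so $\mu(M\vee B')\ge\mu(B')$. By (2),
$$\mu(P\wedge B')=\mu(M\wedge B')\le\mu(M)\le\mu(P).$$
The descent must stop, and it stops at a path $B\le P$. □

If $\Gamma$ is the union of some members of $\mathcal F$, then $E^-$ and $E^+$ are exactly their pointwise minimum and maximum.

**Definition 3.** A *shield* at a node $h$ is a pair $C^-\le C^+$ of lifted $h$–$d$ paths starting at the same lift of $h$. The nodes of $G$ on these paths are the *shield nodes*. A node or arc of $G$ is *enclosed* if one of its lifts lies weakly between $C^-$ and $C^+$. The set of enclosed arcs is denoted by $Y$.

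We take the common starting point to have horizontal coordinate $0$. For an integer $\omega$, *gap $\omega$* is the region strictly between $C^++\omega$ and $C^-+\omega+1$, from the height of $h$ until these two paths first meet. We call them its left and right *walls*. No lift of an enclosed node or arc meets a gap.

A lifted path from $o$ to an enclosed node either passes through a lift of $h$, or enters a gap and later reaches one of its walls. In both cases it reaches a shield node before using any arc of $Y$.

**Definition 4.** For an $o$–$h$ path $P$, put $\rho_P(y)=u(P)-\delta_{P\cup Y}(y)$. An $o$–$h$ path $P^*$ *dominates* $P$ if $\rho_{P^*}(y)\le\rho_P(y)$ at all shield nodes $y$. The path $P$ is *$K$-admissible* if $\rho_P(d)+u(C)\le K$ for both $C\in\{C^-,C^+\}$.

Domination is transitive. A dominating path inherits admissibility, and its deviation is no larger because $\rho_P(h)=R(P)$. By (1), a path improving $P$ dominates $P$.

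**Lemma 4.** *If $P^*$ dominates $P$, $T\subseteq Y$, and $y$ is an enclosed node, then*
$$u(P^*)-\delta_{P^*\cup T}(y)\le u(P)-\delta_{P\cup T}(y).$$

**Proof.** Take a path realizing $\delta_{P^*\cup T}(y)$, and let $v$ be its first shield node. The part up to $v$ avoids $Y$, so its length is at least
$$\delta_{P^*\cup Y}(v)\ \ge\ \delta_{P\cup Y}(v)+u(P^*)-u(P)\ \ge\ \delta_{P\cup T}(v)+u(P^*)-u(P).$$
The remaining part lies above $h$ and has the same length in both scenarios. □

### 3.2. Long lists can be shortened

**Lemma 5.** *For all $D,K,\nu$ and $0\le r\le D$ there is a computable number $N=N(D,r,K,\nu)$ with the following property. Let a shield at $h$, an $o$–$x$ path $O$, and $x$–$h$ paths $P_1,\dots,P_N$ be given. Suppose that $R(P_i)\le r$ and $OP_i$ is $K$-admissible for each $i$. Then one can find, in FPT time, an $x$–$h$ path $P^*$ such that $OP^*$ dominates $OP_i$ for at least $\nu$ indices $i$.*

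**Proof.** We use induction on $r$. If $r=0$, then by Lemma 1(a) all the paths have the same uncertain arcs and the same value of $u$. So we can take $P^*=P_1$.

Let $r>0$. We shall pass to a subsequence a fixed number of times, using the pigeonhole principle, Ramsey's theorem and the sunflower lemma [3]. Each time we renumber the paths and again call their number $N$. The initial $N$ is chosen so large that every subsequence is as long as required. All subsequences can be found by exhaustive search.

By Lemma 2(c), we may assume that the $P_i$ are efficient. We lift them so that they end at the starting point of the shield.

*Private arcs.* Let $\varphi$ be the $\mu$-distance from $x$. Put $c(a,b)=\mu(a,b)+\varphi(a)-\varphi(b)\ge0$, so that $c(P)=\operatorname{ex}(P)$ for every $x$–$h$ path $P$. Call an arc *marked* if it is uncertain or has $c>0$.

By Lemma 1(a), each $P_i$ has at most $2D$ arcs with $c>0$, and any two of the paths differ in at most $2D$ uncertain arcs. Apply the sunflower lemma to the symmetric differences between the marked set of each $P_i$ and that of $P_1$. In the resulting subsequence, every marked arc lies on none, one, all but one, or all of the paths.

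We remove the third possibility. Consider the indices $i$ for which some marked arc $b_i$ is missing from $P_i$ only. Fix one such index $j$. Then $P_j$ contains all the other arcs $b_i$, and at most $2D$ of them have $c>0$.

If $b_i$ is uncertain, take the lens of $P_i$ and $P_j$ that contains it. The side of this lens on $P_j$ has positive deviation by Lemma 2(a), and it contains no other $b_{i'}$. The sides belonging to every second such arc along $P_j$ are arc-disjoint. By Lemma 1(c), there are at most $2D$ such arcs.

So there are at most $4D+1$ indices of this kind, and we discard them. Each marked arc on a remaining path is now either *common* to all the paths or *private* to one.

Passing to a further subsequence, we may assume that:

- all the values $u(P_i)$ are equal;
- all the paths have the same number, at most $4D$, of private arcs $e_i^1,e_i^2,\dots$, listed in path order;
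- whether $e_i^\alpha$ is uncertain depends only on the *position* $\alpha$.

*Signs.* For $i\neq j$, the lift $P_j$ passes strictly on one side of the interior of $e_i^\alpha$. By Ramsey's theorem, we may assume that this side depends only on $\alpha$ and on whether $i<j$.

Suppose that for some $\alpha$ the side is always the right one. Then all the arcs $e_i^\alpha$ lie on the pointwise minimum $E$ of the paths. By Lemma 3 and Lemma 1(a), $E$ has at most $g(D)$ arcs with $c>0$ and at most $g(D)+D$ uncertain arcs outside $P_1$. This is impossible for large $N$. The same argument applies to the left side.

Hence each position $\alpha$ has a sign. It is *positive* if, for all $i<j$, we have $P_i<P_j$ at the interior heights of both $e_i^\alpha$ and $e_j^\alpha$. It is *negative* if $P_i>P_j$ at these heights.

**Case 1: two uncertain positions have opposite signs.**

There are then consecutive positions $\alpha,\alpha+1$ of opposite signs, with an uncertain position $\le\alpha$ and another one $\ge\alpha+1$. Let $W_i$ be the part of $P_i$ from the head of $e_i^\alpha$ to the tail of $e_i^{\alpha+1}$. Let $I_i$ be its height interval, extended by $1/3$ at each end. We may assume that the intervals $I_i$ are pairwise disjoint or pairwise intersecting.

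If they are disjoint, then $P_1$ and $P_N$ exchange sides within each of $I_2,\dots,I_{N-1}$. They then have at least $N-3$ lenses, contrary to Lemma 2(b). So the intervals intersect. The paths $P_i$ and $P_j$ exchange sides within $I_i\cap I_j$, and therefore $W_i$ and $W_j$ have a common node $z_{ij}$.

Any three indices can be named $i,j,k$ so that the heights of $z_{ik},z_{ij},z_{jk}$ are nondecreasing. Then $P_k$ can be rerouted through $z_{ij}$, by replacing $W_k[z_{ik},z_{jk}]$ with $W_i[z_{ik},z_{ij}]\,W_j[z_{ij},z_{jk}]$. Neither part contains a private arc, and both contain all the common arcs in their height range. So the marked arcs do not change, and neither do $\mu$, $w$, $u$, $R$ or $\rho$.

By averaging over the triples, one node $z=z_{ij}$ serves in this way for at least $(N-2)/3$ indices $k$. Keep these indices, and split each rerouted path at $z$ as $F_kH_k$. Both parts contain a private uncertain arc. By Lemma 1(a), at most one $F_k$ and at most one $H_k$ have deviation zero. We discard those indices. Lemma 1(c) now gives
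$$R(F_k)\le r-1,\qquad R(H_k)\le r-1 .$$

Replace each $H_k$ by an efficient improvement, and lift these paths from one lift of $z$. Let $E^\pm$ be their envelopes from Lemma 3. Continuing $E^\pm$ by translates of $C^\pm$ gives a shield at $z$ that encloses $Y$ and all the $H_k$. Since $u(E^\pm)-u(H_k)\le g(D)$, every $OF_k$ is $(K+g(D))$-admissible for this shield.

By induction, some path $OF^*$ dominates $OF_k$ for $N(D,r-1,K,\nu)$ indices $k$. Lemma 4, with $T=H_k\cup Y$, shows that $OF^*H_k$ dominates $OF_kH_k$ for the original shield. Apply induction again, to these paths $H_k$ with the initial path $OF^*$. It gives a path $H^*$, and $P^*=F^*H^*$ is as required.

**Case 2: all uncertain positions have the same sign.**

Reversing the numbering if necessary, we assume that this sign is positive. From now on $P_i$ denotes the whole path $OP_i$. Let $Z_i$ be the set of its private uncertain arcs. *Scenario $i$* puts $P_i\cup Y$ at the upper bounds and the other arcs at the lower bounds, and $\delta_i$ is the distance from $o$ in this scenario. Scenarios $i$ and $j$ differ only on $Z_i\cup Z_j$, and $|\delta_i-\delta_j|\le2D$.

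A *test path* is a path $X=P_jC$ with $C\in\{C^-,C^+\}$. Along a test path, the function
$$\sigma_i(v)=u(X[o,v])-\delta_i(v)$$
is nondecreasing for every $i$. Its values lie in $\{0,\dots,K\}$, by admissibility and because $u(P_i)=u(P_j)$.

For each $C$ and each $\kappa\in\{1,\dots,K\}$, consider the first node of $C$ at which $\sigma_i\ge\kappa$, or $\infty$ if there is none. We call it a *threshold* of $P_i$. We may assume that each of the $2K$ thresholds is constant, strictly increasing or strictly decreasing in $i$, where nodes are compared by height.

If no threshold decreases, then $P_N$ dominates all the paths. If none increases, then $P_1$ does. It remains to show that, for large $N$, an increasing and a decreasing threshold cannot both occur. We first derive three properties from the existence of an increasing threshold.

**Property 1.** *After passing to a subsequence, there are arcs $a_j\in Z_j$ and pairwise node-disjoint paths $L_j$, $2\le j\le N$, with the following properties. The path $L_j$ starts at the head of $a_j$ and ends at its first shield node. The starting heights strictly decrease with $j$. Moreover,*
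$$\delta_m(v)>\delta_{j-1}(v)\qquad\text{for all }v\in L_j,\ m\ge j. \tag{4}$$

On a path $C$ with an increasing threshold, take the increasing threshold with the largest $\kappa$. Denote its nodes by $y_1,y_2,\dots$. Threshold $\kappa+1$, if it exists, is constant or decreasing, so none of its values precedes $y_N$. After dropping the last index we therefore have
$$\delta_i(y_m)=\delta_m(y_m)\ \text{ for } i\le m,\qquad \delta_i(y_m)>\delta_m(y_m)\ \text{ for } i>m. \tag{5}$$

Let $A_i$ be a shortest $o$–$y_i$ path in scenario $i$. For $i\ne m$, record the position in $P_m$ of the last arc of $Z_m$ on $A_i$, if there is one. Record also the value of $\delta_i-\delta_m$ at the head of that arc. By Ramsey's theorem, we may assume that the record depends only on whether $i<m$.

For $i<m$ such an arc exists, by (5). It is the same arc $a_m$ for all $i<m$, and the value of $\delta_i$ at its head is the same for all $i<m$.

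Every node $v$ of $A_i$ from the head of $a_m$ onwards satisfies $\delta_m(v)>\delta_i(v)$. Otherwise, following the rest of $A_i$ would give $\delta_m(y_i)\le\delta_i(y_i)$. Now let $i<j<m$. At the head of $a_m$ we have $\delta_j=\delta_i$, so this node strictly precedes the head of $a_j$ on $A_i$.

Let $\bar L_j$ be the part of $A_{j-1}$ from the head of $a_j$ onwards. We have just shown that the starting heights decrease and that (4) holds on all of $\bar L_j$.

The path $\bar L_m$ has no arc of $Z_i$ for $i<m-1$. Indeed, at the head of the last such arc, the records for $A_{m-1}$ and $A_m$ would give $\delta_{m-1}=\delta_m$, contrary to (4).

Suppose that $\bar L_j$ and $\bar L_m$ share a node $v$, where $j<m$. Then $\delta_{j-1}(v)<\delta_{m-1}(v)$ by (4). The rest of $\bar L_m$ avoids $Z_{j-1}$, so $\delta_{j-1}(y_{m-1})<\delta_{m-1}(y_{m-1})$. This contradicts (5). Cutting each $\bar L_j$ at its first shield node proves Property 1.

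We call the paths $L_j$ *lanes*. At most one lane contains $h$, and we ignore it. All the others start below $h$ and end above $h$.

**Property 2.** *No test path meets $K+2$ lanes in decreasing order of their indices.*

*In particular, take lifts of $K+2$ lanes whose left-to-right order is monotone in the index. Suppose that a lifted test path lies, at some height, on each lane or on its side facing the larger indices. The height may depend on the lane. Then the test path cannot later lie strictly on the opposite side of all the lanes, at a height $t$ where all are defined.*

Suppose that a test path meets $L_m$ at $v$ and later meets $L_j$ at $v'$, where $j<m$. By (4),
$$\sigma_{m-1}(v)\le\sigma_{m-1}(v')<\sigma_{j-1}(v').$$
Only $K+1$ values are available, which proves the first assertion.

In the second situation, the test path meets every lane below height $t$. Let $i<j$. If it meets $L_j$ after meeting $L_i$, it has to meet $L_i$ once more before height $t$. So its last meetings with the lanes below $t$ occur in decreasing order of the indices, which is impossible. This proves Property 2.

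Lift $L_j$ so that it starts on the lift of $P_j$. At the height of $h$ it enters some gap $\omega_j$, and it ends on a wall of that gap.

**Property 3.** *Every sufficiently large set of indices contains a subset $J$ of size $K+3$ as follows. The lanes $L_j$, $j\in J$, enter the same gap $\omega\le-1$ and end on its left wall. They satisfy $L_i<L_j$ for $i<j$.*

Discard the $K+2$ largest indices of the set, and let $j$ be a remaining index. Between the head of $a_j$ and $h$, the path $P_j$ passes from one translate of $L_j$ to the next at least $|\omega_j|-1$ times. During each passage it meets every lane $L_m$ with $m>j$, since a translate of $L_m$ lies in between. By Property 2, $|\omega_j|\le K+2$.

We can therefore choose many lanes with the same gap $\omega$ and the same final wall. That wall belongs to a test path, so the final heights have no decreasing subsequence of length $K+2$. Choose $J$ so that the final heights increase with $j$. The lanes are disjoint. Hence, for $i<j$ in $J$, we have $L_i<L_j$ if they end on the left wall, and $L_i>L_j$ if they end on the right wall.

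Suppose that they end on the right wall, and let $i=\min J$. All signs are positive, so $P_i\le P_j=L_j$ at the start of every other lane $L_j$. Later, at the head of $a_i$, we have $P_i=L_i>L_j$ for all these lanes. This contradicts Property 2. So the lanes end on the left wall.

Now let $m=\max J$. At the start of every other lane $L_j$ we have $P_m\ge P_j=L_j$. If $\omega\ge0$, then at the height of $h$ we have $P_m=0<L_j$ for all these lanes. This again contradicts Property 2, and Property 3 follows.

We return to Case 2. Suppose that there is also a decreasing threshold. Reflecting the drawing and reversing the numbering preserves the positive signs, so the mirror images of Properties 1–3 hold. We make the two Ramsey selections in Property 1 simultaneously. This gives a second family of lanes $L'_k$, with
$$\delta_m(v)>\delta_{k+1}(v)\qquad\text{for all }v\in L'_k,\ m\le k. \tag{6}$$
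If $j\le k$, then $L_j$ and $L'_k$ are node-disjoint, since (4) and (6) would give opposite strict inequalities between $\delta_{j-1}$ and $\delta_{k+1}$.

Choose $J$ from the lower half of the indices, as in Property 3. Choose $J'$ from the upper half, as in its mirror image. The lanes $L'_k$, $k\in J'$, end on the right wall of their gap. By the mirror image of Property 2, a test path cannot pass from the left of all of them to the right of all of them. This remains true if they are translated together.

By symmetry, we may assume that the highest starting point among the lanes of $J$ and $J'$ belongs to a lane $L_j$ with $j\in J$. Translate the lanes $L'_k$, $k\in J'$, into gap $-1$. The translate of $L_j$ in this gap ends on the left wall and is disjoint from them, so it lies to their left. Since $\omega\le-1$, the lane $L_j$ itself also lies to their left.

Thus $P_j$ is to the left of all the translated lanes at the head of $a_j$. At the height of $h$ it has coordinate $0$, so it is to the right of all of them. This contradiction completes the proof. □

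### 3.3. The algorithm

**Proof of Theorem 1.** Put $K=D+g(D)$ and $N=N(D,D,K,2)$. For each node $h$, apply Lemma 3 to all lifted $h$–$d$ paths starting at one lift of $h$. If it reports that $\mathcal F=\emptyset$, the list $\Lambda(h)$ stays empty. Otherwise we obtain a shield at $h$ that encloses every efficient $h$–$d$ path of deviation at most $D$.

Process the nodes in topological order, and form each $\Lambda(h)$ as follows.

1. Extend each path of $\Lambda(x)$ by the arc $(x,h)$, for all arcs entering $h$. For $h=o$, take the trivial path.
2. Keep only the $K$-admissible paths of deviation at most $D$.
3. While at least $N$ paths remain, use Lemma 5 to replace two of them by one path dominating both.

Every final list has fewer than $N$ members, so the algorithm runs in FPT time. Each member of $\Lambda(d)$ is a solution.

Conversely, suppose that a solution exists. Call an $o$–$h$ path $P$ *extendable* if $R(PQ)\le D$ for some $h$–$d$ path $Q$. By Lemma 1(c), $R(P)\le D$ and $R(Q)\le D$. We may take $Q$ efficient, and then it is enclosed by the shield at $h$. For $C\in\{C^-,C^+\}$,
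$$\rho_P(d)+u(C)\le R(PQ)+u(C)-u(Q)\le D+g(D).$$
So an extendable path survives Step 2. By Lemma 4 with $T=Q$ and $y=d$, a path dominating it is also extendable.

It follows that $\Lambda(o)$ contains an extendable path. If $\Lambda(h)$ contains one and $h\ne d$, then so does the list at the next node of its extension. Hence $\Lambda(d)\neq\emptyset$. □

Running the algorithm for $D=0,1,2,\dots$ solves the optimization problem.

**Corollary 1.** *In a planar acyclic digraph with integer interval bounds, a path of minimum robust deviation $R^*$ can be found in time $f'(R^*)|I|^{O(1)}$ for a computable function $f'$.*

## 4. The complexity of Decision-RRSPP under one restriction

Both reductions start from the following problem, which we call COMPARISONS.

INPUT: Nonempty finite sets $X_1,\dots,X_k$ and a list of $q$ conditions of the form $\psi(x_i)\le\psi'(x_j)$. Here $i<j$, and $\psi,\psi'$ are integer functions given by tables.

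QUESTION: Is there a choice of $x_i\in X_i$, $i=1,\dots,k$, that satisfies all the conditions?

An equation $\psi(x_i)=\psi'(x_j)$ can be written as two conditions, by negating both functions in the second one.

In Partitioned Subgraph Isomorphism we are given a pattern graph with $p$ edges and a host graph with one class of nodes for each pattern node. One node must be chosen from each class so that pattern edges are mapped to host edges. This problem is W[1]-hard in $p$, and under ETH it cannot be solved in time $f(p)|I|^{o(p/\log p)}$ [11]. Introduce a variable for each nonisolated pattern node, a variable for each pattern edge, and an equation for each incidence. Both lower bounds then transfer to COMPARISONS with the parameter $k+q$.

**Theorem 2.** *Decision-RRSPP is W[1]-hard with respect to $D$ in acyclic digraphs of maximum degree three. Under ETH, it cannot be solved in these graphs in time $f(D)|I|^{o(D/\log D)}$ for any computable $f$.*

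**Proof.** We use *tolls* with interval $[1,1]$, *gates* with interval $[0,1]$, and *barred arcs* with interval $[0,M]$. The number $M$ is fixed below.

Create *hubs* $h_0=o,h_1,\dots,h_k=d$. For each element of $X_i$, create a path from $h_{i-1}$ to $h_i$, called its *wire*. The wire has one gate for each condition involving $x_i$, in the order of the list. A toll is placed before, between and after these gates.

Consider a condition $\psi(x_i)\le\psi'(x_j)$. Sort $X_i=\{a_1,\dots,a_s\}$ by nondecreasing $\psi$ and $X_j=\{b_1,\dots,b_t\}$ by nondecreasing $\psi'$. We add the following nodes and arcs.

- The first *rail* is a path through new nodes $v_0,\dots,v_s$. Between $v_{\alpha-1}$ and $v_\alpha$ it traverses the gate of this condition on the wire of $a_\alpha$. Its other arcs are barred.
- The second rail passes in the same way through new nodes $v'_0,\dots,v'_t$ and the gates of $b_1,\dots,b_t$.
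- There are barred arcs $(o,v_0)$ and $(v'_t,d)$.
- For $\alpha=1,\dots,s$ there is a barred *link* $(v_{\alpha-1},v'_{\theta(\alpha)})$, where $\theta(\alpha)=|\{\beta:\psi'(b_\beta)<\psi(a_\alpha)\}|$. The function $\theta$ is nondecreasing.

The graph is acyclic. To see this, order its nodes by variable, then by condition, and then along the rail.

Call an $o$–$d$ path *regular* if it has no barred arc. Regular paths correspond to choices of one element from each $X_i$. They all have the same upper length $U=k+4q$. Put $D=U-1$ and $M=2U$.

A path that is not regular has deviation at least $M-U>D$. A regular path $P$ satisfies $R(P)\le D$ exactly when its worst scenario has no $o$–$d$ path of length zero.

A path of length zero avoids the tolls, so it stays within the rails and links of one condition. Suppose that $P$ chooses $a_\alpha$ and $b_\beta$. Among the nodes $v_\gamma$, exactly $v_0,\dots,v_{\alpha-1}$ are at distance zero from $o$. Among the nodes $v'_\gamma$, exactly $v'_\beta,\dots,v'_t$ are at distance zero from $d$. So this condition yields a path of length zero if and only if $\theta(\alpha)\ge\beta$, that is, if and only if $\psi'(b_\beta)<\psi(a_\alpha)$. Hence $R(P)\le D$ if and only if all the conditions hold.

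Finally, replace every node of degree greater than three by a binary in-tree and a binary out-tree joined by an arc. All the new arcs have interval $[0,0]$. This preserves acyclicity, the paths and their lengths. Since $D=O(k+q)$, both assertions follow. □

**Remark 1.** The exponent in Theorem 2 is optimal up to the logarithmic factor, in agreement with [4]. By Lemma 1(c), a solution in an acyclic graph consists of at most $D$ single arcs and $D+1$ subpaths of deviation zero. By Lemma 1(a) and (b), each of these subpaths can be replaced by any $\mu$-shortest path with the same ends. Enumerating the single arcs takes time $|I|^{D+O(1)}$.

When cycles are allowed, a rail may cross the wires against their direction, and such crossings do no harm.

**Theorem 3.** *Decision-RRSPP is W[1]-hard with respect to $D$ in planar digraphs of maximum degree three.*

**Proof.** In Grid Tiling we are given nonempty sets $X_{ij}$ of pairs of integers, $1\le i,j\le n$. We must choose $x_{ij}\in X_{ij}$ so that $x_{ij}$ agrees with $x_{i+1,j}$ in the first coordinate and with $x_{i,j+1}$ in the second. This problem is W[1]-hard in $n$ [2, Chapter 14]. We write it as an instance of COMPARISONS with $O(n^2)$ conditions and draw the graph from the preceding proof as follows.

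*Wires.* The wires of $X_{ij}$ are parallel vertical lines in column $i+j$. They are directed downwards, from a hub at ordinate $i-j+1$ to a hub at ordinate $i-j-1$. Consecutive variables in a column share a hub.

Place $o$ to the left of all the columns, and join it by a toll to the first hub. Place $d$ to their right, and join the last hub to it by a toll.

The lowest hub of each column is joined to the highest hub of the next column by a *connector*. It passes below the columns already visited, around the left of $o$, and above those columns. Each connector surrounds the previous one, so they do not cross.

*Conditions.* The two variables of a condition lie in adjacent columns, and their ranges of ordinates overlap. Give each condition a thin horizontal band inside this overlap. Choose the bands pairwise disjoint and free of hubs.

The first rail starts at $v_0$, near the bottom of the band and between the two columns. For $\alpha=1,\dots,s$, it runs leftwards across all the wires of the left variable, rises slightly, and runs back across them to $v_\alpha$. It then rises again before the next run. On the way back to $v_\alpha$, it shares a short arc with the wire of $a_\alpha$. This arc is the gate.

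The second rail is drawn as a mirror image, on the wires of the right variable. The links lie between the two columns. They do not cross, because $\theta$ is nondecreasing. The arc $(o,v_0)$ arrives from the left along the bottom of the band. The arc $(v'_t,d)$ leaves to the right along the top of the band.

*Crossings.* Turn every crossing into a node. All pieces of barred arcs remain barred. Apart from the gates, a piece of a wire between two consecutive meetings with the same rail gets the interval $[0,0]$. All other pieces of wires and connectors are tolls.

The resulting graph is planar. Its regular paths still correspond to choices of the variables, and they have a common upper length $U=O(n^3)$. Put $D=U-1$ and $M=2U$.

The wires descend while the rails ascend. So each $[0,0]$ arc leads from a node of a rail to an earlier node of the same rail, and cannot be used to get past a gate. At every crossing on an arc $(o,v_0)$ or $(v'_t,d)$, the crossing wire or connector has a toll on both sides. Hence paths of length zero exist under exactly the same conditions as before, and the reduction is correct.

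At each node the incoming arcs are consecutive in the drawing. The replacement of nodes by trees therefore preserves planarity, and it gives maximum degree three. □

An approximation with ratio $1+1/(D+1)$ decides whether the optimum is at most $D$. This gives the following consequence.

**Corollary 2.** *Unless FPT = W[1], the minimum robust deviation has no $(1+\varepsilon)$-approximation algorithm running in time $f(1/\varepsilon)|I|^{O(1)}$ with $f$ computable. This holds for acyclic digraphs and for planar digraphs, in both cases with maximum degree three.*

## 5. Conclusions

Planarity and acyclicity do not remove the NP-hardness of the relative robust shortest path problem [12]. We have shown that, for integer interval bounds, they together make the problem fixed-parameter tractable in the admitted deviation. Neither does so alone, unless FPT = W[1]. It would be interesting to replace the Ramsey arguments by a direct bound on the lists, and to classify undirected planar graphs and acyclic graphs of bounded genus.
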